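# Decision Trees under Bounded VC Dimension: What Redundant Features, Randomness and Quantum Queries Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features outside a support set can lower the height of a decision tree from $k$ to about $\log k$. We classify the possible worst-case savings when the available features have finite VC dimension. For any infinite subfamily of target features, evaluating $n$ targets takes either $\Theta(\log n)$ deterministic tests, or $\Theta(n)$ randomized tests and $\Theta(\sqrt n)$ quantum queries. A combinatorial condition decides which case holds. Consequently, distribution-free realizable learning of an infinite class of finite VC dimension, with free unlabelled data, takes either $\Theta(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$ membership queries.

We also compare these models on single instances. If no $d^*+1$ features take all combinations of values, then $q$ quantum queries can be replaced by $O(d^*q^2\log 2q)$ deterministic tests, which is optimal for every fixed $d^*\ge3$. Likewise, $h$ randomized tests can be replaced by $O(d^*h\log^3 2h)$ deterministic ones. All bounds count tests, not running time.

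## 1 Introduction

A *classification instance* (CI) is a set of labelled examples described by binary features. A *support set* is a set of features that determines the label [19]. Let $E_k$ be the CI that contains all $2^k$ assignments to $k$ features, labelled by parity. The manuscript [1] adds two redundant features to $E_k$ and thereby lowers the height of a decision tree (DT) from about $k$ to about $\log k$.

Those two features are made for the instance. In applications, tests come from a family fixed in advance, such as thresholds or halfspaces, and such families usually contain no large copy of $E_k$. We ask how much height can be saved in that situation, and prove three results.

- For an infinite family of targets inside a family of finite VC dimension, the worst-case saving is either a constant factor or of order $n/\log n$, the order found in [1]. Randomness creates no intermediate case. In the linear case, quantum queries save exactly a square root (Theorem 10).
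- The same condition determines the minimax rate of realizable active learning with membership queries, and with any larger family of binary queries of finite VC dimension (Theorem 12).
- On every single CI of bounded VC dimension, deterministic height is at most nearly linear in randomized height and at most nearly quadratic in quantum query complexity (Theorems 3 and 6).

**Earlier work.** For deterministic trees, when all available features are targets, Moshkov proved that the worst-case height is either $n$ or $O((\log n)^{1+\varepsilon})$ for every $\varepsilon>0$ [18, Proposition 1]. Dichotomies for active learning are known for label queries inside the sample [12] and for queries determined by boundedly many sample points [13]. For queries at arbitrary points, Wang and Dughmi [22] give sufficient conditions for fast learning and call for a characterization.

The closest classical simulations of quantum algorithms [2, 21] use $O(q^2\log N)$ tests, where $N$ is the number of examples. Theorem 6 does not depend on $N$.

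Several ideas are borrowed. Our splitting condition is related to Dasgupta's splitting index [10]. Lemma 7 combines the minimax theorem with nets, as in [8, 17], and produces an analogue of a geometric cutting (see [7]). The double counting in Lemma 8 adapts Matoušek's proof of the fractional Helly theorem [16]. Lemma 9 uses the hybrid argument of [4], and Lemma 4 is a form of iterative refinement from numerical linear algebra.

## 2 Simulation

Let $X$ be a possibly infinite set of examples, and let $\mathcal G$ be a family of features $g\colon X\to\{0,1\}$, not all constant. A DT is finite and tests features of $\mathcal G$. Its *height* is the largest number of tests on a path. A feature *separates* two examples if it takes different values on them. A DT separates them if they reach different leaves. For a CI $E$ on $X$, we denote the minimum height of a DT for $E$ by $dth(E)$.

Let $d$ be the VC dimension of $\mathcal G$, that is, the largest number of examples on which the features induce all patterns. Let $d^*$ be the largest $k$ such that some $k$ features take all $2^k$ assignments, as in $E_k$. One of these numbers is finite if and only if the other is [3]. **We assume throughout that they are finite.** In this section all implicit constants are absolute.

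We use two standard facts about a set system of VC dimension at most $v$, where $v\ge1$.

- It has at most $(m+1)^v$ traces on $m$ points, and at most $(em/v)^v$ if $m\ge v$ [20].
- For every finitely supported probability measure and every $0<\eta\le1/2$, some $O(v\eta^{-1}\log(1/\eta))$ points meet all sets of measure greater than $\eta$ [5].

► **Lemma 1.** *Let $\lambda$ give nonnegative weights of total at most $1$ to finitely many DTs of height at most $p$, where $p\ge1$. For $0<\eta\le1/2$, there is a set $N$ of $O(d^*p\,\eta^{-1}\log(1/\eta))$ of these DTs with the following property. If no DT in $N$ separates $x$ and $y$, then the DTs that separate $x$ and $y$ have total weight at most $\eta$.*

**Proof.** Consider the sets $\{T: T\text{ separates }x,y\}$ for $x,y\in X$. Any $m\ge d^*$ of the DTs test at most $m2^p$ features in total. These features take at most $(em2^p/d^*)^{d^*}$ assignments on $X$. If the $m$ DTs are shattered, then $2^m\le(em2^p/d^*)^{2d^*}$, so $m=O(d^*p)$. Now normalize $\lambda$ and apply the second fact. ◀

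With $p=1$, the lemma applies to weights on single features. When we describe a DT as a procedure, an example is *consistent* if it agrees with all answers so far. Branches without a consistent example are ended arbitrarily.

### 2.1 For Randomized Trees

A *randomized DT* of height $h$ is a finitely supported distribution on DTs of height at most $h$ that gives every example its label with probability at least $2/3$. It therefore separates examples with different labels with probability at least $1/3$.

► **Lemma 2.** *Let $\lambda$ be a finitely supported distribution on DTs of height at most $h$, where $h\ge1$. There is a DT of height $O(d^*h\log^3 2h)$ such that any two examples in the same leaf are separated by $T\sim\lambda$ with probability at most $3/10$.*

**Proof.** Let $L=2^j$ be the least power of two greater than $10h$, and let $\theta=1/(10(j+1))$. A *dyadic interval* is a subset of $[L]$ of the form $\{(a-1)2^i+1,\dots,a2^i\}$. We mark nodes in the DTs of the support of $\lambda$. Step $t\in[L]$ has two parts.

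1. Choose a consistent example $y_t$. In every $T$, mark the first unmarked inner node on the path of $y_t$, if there is one. Call its feature $g_{T,t}$.
2. For every dyadic interval $I$ ending at $t$, let $\lambda_I(g)=\sum_{i\in I}\lambda\{T:g_{T,i}=g\}$. Test the features given by Lemma 1 for $\lambda_I/|I|$ and $\eta=\theta/|I|$.

The intervals of any one length cost $O(d^*L\theta^{-1}\log(L/\theta))$ tests together. There are $j+1$ lengths, which gives the claimed height.

The set $[t]$ is a union of at most $j+1$ dyadic intervals. Hence the following holds after every step.

$(*)$ For any two consistent examples, the DTs in which the feature of some marked node separates them have probability at most $1/10$.

Let $x$ be the tested example. Call $T$ *finished* if all inner nodes on the path of $x$ are marked. Suppose that, before step $t$, the tree $T$ is unfinished and its marked nodes do not separate $x$ and $y_t$. Then step $t$ marks a new node on the path of $x$.

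If the unfinished DTs had probability greater than $1/5$ at the end, they would have it at all times. By $(*)$, every step would then add at least $1/10$ to the expected number of marked nodes on the path of $x$. This is impossible, as $L/10>h$.

Finally, let $y$ be in the leaf of $x$. A DT that separates $x$ and $y$ is unfinished or has a marked node that separates them. This has probability at most $1/5+1/10$. ◀

► **Theorem 3.** *If a CI $E$ has a randomized DT of height $h\ge1$, then $dth(E)=O(d^*h\log^3 2h)$.*

**Proof.** Since $3/10<1/3$, all examples in a leaf of the DT of Lemma 2 have the same label. ◀

### 2.2 For Quantum Algorithms

We use the standard phase oracle model. A finite-dimensional Hilbert space carries pairwise orthogonal projections $P_g$, indexed by finitely many features. A query to $x$ applies the unitary involution $O_x=I-2\sum_g g(x)P_g$. Thus, for every vector $u$,

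$$\|(O_x-O_y)u\|^2=4\sum_{g(x)\ne g(y)}\|P_gu\|^2.\tag{1}$$

An algorithm with $q$ queries starts from a fixed unit vector $\psi_0$ and computes $\psi_t(x)=U_tO_x\psi_{t-1}(x)$ with fixed unitaries $U_1,\dots,U_q$. A measurement of $\psi_q(x)$ must return the label of $x$ with probability at least $2/3$. On two unit vectors, the probabilities of an outcome differ by at most their distance. Hence

$$\|\psi_q(x)-\psi_q(y)\|\ge1/3\quad\text{whenever $x$ and $y$ have different labels.}\tag{2}$$

We first describe a basic step. Let $u_1,\dots,u_\ell$ have norm at most $B>0$, and let $0<\theta\le1$. Test the features given by Lemma 1 for $\lambda(g)=\sum_t\|P_gu_t\|^2/(\ell B^2)$ and $\eta=(\theta/2\ell)^2$. This takes $O(d^*(\ell/\theta)^2\log(2\ell/\theta))$ tests. By (1) and the Cauchy–Schwarz inequality, all consistent $x,y$ then satisfy

$$\sum_{t=1}^{\ell}\|(O_x-O_y)u_t\|\le\theta B.\tag{3}$$

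Applying this step to one query at a time would give a cubic bound. To do better, we solve a more general problem, in which the error of an approximate solution is again an instance of the problem.

A *system* of length $\ell$ consists of unitaries $U_1,\dots,U_\ell$ and vectors $s_1,\dots,s_\ell$, called *sources*. Its *mass* is $\sum_t\|s_t\|$. Its solution for $x$ is given by $z_0=0$ and $z_t=U_tO_x(z_{t-1}+s_t)$. For vectors $v_1,\dots,v_\ell$, with $v_0=0$, define

$$\rho_t(x)=s_t+v_{t-1}-O_xU_t^*v_t.$$

We call $\sum_t\|\rho_t(x)\|$ the *error* of $v$ on $x$. Since $z_t-v_t=U_tO_x(z_{t-1}-v_{t-1}+\rho_t(x))$, we have

$$\|z_t-v_t\|\le\sum_{i\le t}\|\rho_i(x)\|,\qquad \|v_t\|\le\sum_{i\le t}\big(\|s_i\|+\|\rho_i(x)\|\big).\tag{4}$$

Let $C(\ell,\eta)$ be the least height that suffices, for every system of length $\ell$ and mass at most $1$, to output a sequence of error at most $\eta$ on the tested example. By scaling, the same height gives error at most $\eta B$ for mass at most $B$. We write $C(\ell)=C(\ell,1/2)$. Padding a system shows that $C(\ell)$ is nondecreasing.

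► **Lemma 4.** *For $0<\eta\le1/2$,*
$$C(\ell,\eta)\le\lceil\log_2(2/\eta)\rceil\cdot\Big(C(\ell)+O\big(d^*(\ell/\eta)^2\log(2\ell/\eta)\big)\Big).$$

**Proof.** Let $K=\lceil\log_2(2/\eta)\rceil$ and $s^0=s$. Round $i=0,\dots,K-1$ starts with sources $s^i$ of mass at most $2^{-i}$.

With $C(\ell)$ tests we find a sequence $v^i$ whose vectors $\rho^i_t(x)$ have total norm at most $2^{-i-1}$ for every consistent $x$. By (4), $\|v^i_t\|\le2^{1-i}$. Apply (3) to the vectors $U_t^*v_t^i$ with $\theta=\eta/8$. Then choose a consistent $y$ and let $s^{i+1}_t=\rho^i_t(y)$. These sources have mass at most $2^{-i-1}$, and every consistent $x$ satisfies

$$\sum_t\|\rho_t^i(x)-s_t^{i+1}\|\le2^{-i}\eta/4.$$

We output $v=\sum_{i<K}v^i$. For this sequence and the original sources,

$$\rho_t(x)=s_t^0+\sum_{i<K}\big(\rho^i_t(x)-s^i_t\big)=s^K_t+\sum_{i<K}\big(\rho^i_t(x)-s_t^{i+1}\big).$$

So the error is at most $2^{-K}+\eta/2\le\eta$. ◀

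► **Lemma 5.** *For every algorithm with $q\ge1$ queries and every $0<\eta\le1/2$, there is a DT of height $O(d^*(q/\eta)^2\log(2q/\eta)\log(2/\eta))$ such that $\|\psi_t(x)-\psi_t(y)\|\le\eta$ for all $t$ and all $x,y$ in the same leaf.*

**Proof.** We first bound $C(\ell)$. For $\ell=1$, apply (3) to $s_1$ with $B=1$ and $\theta=1/2$. Choose a consistent $y$ and output $v_1=U_1O_ys_1$. Then $\rho_1(x)=O_x(O_x-O_y)s_1$, and so $C(1)=O(d^*)$.

Cut a system of length $8\ell$ and mass at most $1$ into eight blocks of length $\ell$. We solve the blocks in order, adding the last output vector of each block to the first source of the next. The error of the concatenated sequence is then the sum of the errors of the blocks.

As long as the accumulated error is at most $1/2$, the next block has mass at most $2$, by (4). So $C(\ell,1/32)$ tests solve it with error at most $1/16$, and the total error stays at most $1/2$. Lemma 4 now gives

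$$C(8\ell)\le8\,C(\ell,1/32)\le48\,C(\ell)+O(d^*\ell^2\log2\ell).$$

Since $48<8^2$, it follows that $C(\ell)=O(d^*\ell^2\log2\ell)$.

The system with sources $\psi_0,0,\dots,0$ has solution $z_t=\psi_t(x)$ for $t\ge1$. Use Lemma 4 to solve it with error at most $\eta/2$. By (4), the vectors $\psi_t(x)$ of all examples in a leaf are within $\eta/2$ of the same vector $v_t$. ◀

► **Theorem 6.** *If a CI $E$ has a quantum algorithm with $q\ge1$ queries, then*
$$dth(E)=O(d^*q^2\log2q).$$
*For every fixed bound $d^*\ge3$ on the dimension, this is optimal up to an absolute constant for arbitrarily large $q$.*

**Proof.** Apply Lemma 5 with $\eta=1/4$. By (2), all examples in a leaf have the same label.

For the lower bound we use a theorem of Komlós, Pach and Woeginger [14]. For $v\ge2$ and arbitrarily small $\varepsilon$, it gives a set system of VC dimension at most $v$ on a finite set $V$. All its sets have at least $\varepsilon|V|$ elements, and all its hitting sets have size $\Omega(v\varepsilon^{-1}\log(1/\varepsilon))$.

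Take $v=d^*-1$. The elements of $V$ are the features, the sets are the positive examples, and the empty set is the only negative example. Adding the empty set raises the dimension by at most one. Quantum search [6] classifies this CI with $q=O(\varepsilon^{-1/2})$ queries. In any DT, the features on the path of the negative example form a hitting set. ◀

The same CI has a randomized DT of height $O(1/\varepsilon)$. So Theorem 3 needs at least one logarithmic factor. We do not know whether it needs all three.

## 3 Redundancy

Fix an infinite family $\mathcal F\subseteq\mathcal G$ of nonconstant features, called *targets*. To *evaluate* a finite set $S\subseteq\mathcal F$ is to output $(f(x))_{f\in S}$ on every example $x\in X$, using any features of $\mathcal G$. A DT that evaluates $S$ can be relabelled to classify any CI on $X$ with support set $S$.

Let $H(n)$ be the least height that suffices to evaluate every set of at most $n$ targets. Define $R(n)$ in the same way for randomized DTs, and $Q(n)$ for quantum algorithms. Testing the targets themselves gives $H(n)\le n$.

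For finite nonempty $S\subseteq\mathcal F$, an *$S$-coupling* is a finitely supported random triple $(x,f,y)\in X\times S\times X$ such that $f$ is uniform on $S$, $f$ is independent of $x$, and $f(x)\ne f(y)$.

We say that $\mathcal G$ *splits* $\mathcal F$ if there is a $\sigma>0$ with the following property. For every such $S$ there is a finite $G\subseteq\mathcal G$ such that, in every $S$-coupling, some $g\in G$ separates $x$ and $y$ with probability at least $\sigma$.

### 3.1 For Height

► **Lemma 7.** *Let $0<\sigma\le1$ and $p\ge1$. Let $\mathcal T$ be a finite set of DTs of height at most $p$ such that, in every $S$-coupling, some $T\in\mathcal T$ separates $x$ and $y$ with probability at least $\sigma$. Then there is a DT of height $O(d^*p^2\sigma^{-1}\log(2/\sigma))$ on each of whose leaves at least $\sigma|S|/2$ members of $S$ are constant.*

*If every finite nonempty $S\subseteq\mathcal F$ has such a set $\mathcal T$, then*
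$$H(n)=O\big(d^*p^2\sigma^{-2}\log(2/\sigma)\log2n\big).$$

**Proof.** Identify examples that agree on $S$ and on all features tested in $\mathcal T$. This leaves finitely many examples.

Consider the following finite game. One player chooses $T\in\mathcal T$. The other chooses $x$ and, for every $f\in S$, an example $y_f$ with $f(y_f)\ne f(x)$. The first player receives the fraction of $f\in S$ for which $T$ separates $x$ and $y_f$.

A mixed strategy of the second player, together with an independent uniform $f$, gives an $S$-coupling. By the minimax theorem, some distribution $\lambda$ on $\mathcal T$ therefore guarantees payoff $\sigma$. Define

$$\Delta(x,f)=\min_{y:\,f(y)\ne f(x)}\lambda\{T:T\text{ separates }x,y\}.$$

For every $x$, the average of $\Delta(x,f)$ over $S$ is at least $\sigma$. Since $\Delta\le1$, at least $\sigma|S|/2$ targets satisfy $\Delta(x,f)>\sigma/2$.

Run one after another the DTs given by Lemma 1 for $\eta=\sigma/2$. If $y$ is in the leaf of $x$, then the DTs separating them have weight at most $\sigma/2$. Hence $f(y)=f(x)$ whenever $\Delta(x,f)>\sigma/2$. This proves the first claim.

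For the second claim, repeat the construction at every leaf with the targets that are not yet constant there. After more than $(2/\sigma)\ln n$ rounds none remains. ◀

We next obtain the hypothesis of Lemma 7 from a modest saving on a fixed number of targets.

Let $\Phi$ be a tuple of targets. A *certificate* for $\Phi$ at $x$ is a finitely supported function $w\colon\mathcal G\to[0,\infty)$ such that, whenever $\Phi(y)\ne\Phi(x)$, the features separating $x$ and $y$ have total weight at least $1$. Its *cost* is $\sum_gw(g)$.

A DT *$\delta$-certifies $\Phi$ at cost $c$* if every $x$ has a certificate of cost at most $c$ with the following additional property. For every $y$ in the leaf of $x$, the features separating $x$ and $y$ have total weight at most $\delta$.

► **Lemma 8.** *Let $k,r,m$ be positive integers and let $c>0$. Suppose that*
$$(k-1)c<r\le m,\qquad (m+2)^d(r/m)^k\le\tfrac12,\qquad \delta=\frac{r-(k-1)c}{2rm}.$$
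*If every $\Phi\in S^r$ is $\delta$-certified at cost $c$ by a DT $T_\Phi$, then in every $S$-coupling some $T_\Phi$ separates $x$ and $y$ with probability at least $1/(2m)$.*

**Proof.** Suppose that some coupling violates the claim. Draw $x$ from it. Then draw $(f_1,y_1),\dots,(f_m,y_m)$ independently from the distribution of $(f,y)$ given $x$. Independently, choose a uniform $r$-element set $J\subseteq[m]$, and let $\Phi=(f_j)_{j\in J}$. For a feature $g$, let

$$A_g=\{j\in[m]:g(y_j)\ne g(x)\}.$$

We estimate in two ways the probability of the event $\mathcal E$ that some $g\in\mathcal G$ has $A_g\subseteq J$ and $|A_g|\ge k$.

First fix $x,y_1,\dots,y_m$. There are at most $(m+2)^d$ different sets $A_g$. A set with at least $k$ elements lies in $J$ with probability at most $(r/m)^k$. So $\Pr[\mathcal E]\le1/2$.

Now fix $J$ instead. Since $f$ is independent of $x$ in the coupling, $\Phi$ is independent of $(x,y_j)$ for every $j\notin J$. Hence $T_\Phi$ separates this pair with probability less than $1/(2m)$. With probability greater than $1/2$, all $y_j$ with $j\notin J$ are therefore in the leaf of $x$. We show that $\mathcal E$ holds in this case, which is a contradiction.

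Let $w$ be the certificate at $x$. For $j\in J$ we have $\Phi(y_j)\ne\Phi(x)$, and so

$$\sum_gw(g)\,|A_g\cap J|\ge r.$$

The features with $|A_g\cap J|<k$ contribute at most $(k-1)c$ to this sum. The other features thus have total weight at least $(r-(k-1)c)/r=2m\delta$. The features with $A_g\not\subseteq J$ have total weight at most $m\delta$. So some feature has $|A_g|\ge k$ and $A_g\subseteq J$. ◀

To treat the three models together, let
$$\kappa(r)=\min\{H(r),\,3R(r),\,36\,Q(r)^2\}.$$
Note that $1\le\kappa(r)\le r$.

► **Lemma 9.** *For $0<\delta\le1/2$, every tuple $\Phi$ of $r$ targets is $\delta$-certified at cost $\kappa(r)$ by a DT of height $(rd^*/\delta)^{O(1)}$, with an absolute exponent.*

**Proof.** We treat each of the three terms.

Given a DT of height $H(r)$ that evaluates $\Phi$, use this DT and give weight $1$ to each feature on the path of $x$.

Given a randomized DT $\lambda$ of height $h=R(r)$, let $w(g)$ be three times the probability that $g$ is tested on the path of $x$. The cost is at most $3h$. Let $\pi$ be the probability that $T\sim\lambda$ separates $x$ and $y$. A DT separates them exactly when some feature on the path of $x$ does. So the features separating them have weight between $3\pi$ and $3h\pi$. If $\Phi(x)\ne\Phi(y)$, then $\pi\ge1/3$, and thus $w$ is a certificate. The required DT runs the DTs given by Lemma 1 for $\eta=\delta/(3h)$.

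Given a quantum algorithm with $q=Q(r)$ queries, let $w(g)=36q\sum_{t=0}^{q-1}\|P_g\psi_t(x)\|^2$. The cost is at most $36q^2$. Write $b_t=\|(O_x-O_y)\psi_t(x)\|$. By (1), the features separating $x$ and $y$ have weight $9q\sum_{t<q}b_t^2$. Moreover,

$$\psi_{t+1}(x)-\psi_{t+1}(y)=U_{t+1}\Big((O_x-O_y)\psi_t(x)+O_y\big(\psi_t(x)-\psi_t(y)\big)\Big).\tag{5}$$

If $\Phi(x)\ne\Phi(y)$, then (2) and (5) give $\sum_{t<q}b_t\ge1/3$. The weight is then at least $1$ by the Cauchy–Schwarz inequality, so $w$ is a certificate. Now use the DT of Lemma 5 with $\eta=\sqrt\delta/(6q)$. For $x,y$ in the same leaf, (5) gives $b_t\le2\eta$. The weight is then at most $36q^2\eta^2=\delta$. ◀

► **Theorem 10.** *Let $\mathcal G$ have finite VC dimension $d$, and let $\mathcal F\subseteq\mathcal G$ be an infinite family of targets.*

1. *If $\mathcal G$ splits $\mathcal F$, then $H(n)$ and $R(n)$ are $\Theta(\log n)$.*
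2. *Otherwise, for every $n\ge1$,*
$$H(n)\ge\frac nd,\qquad R(n)\ge\frac n{3d},\qquad Q(n)\ge\frac16\sqrt{\frac nd}.$$
*In this case $H(n)$ and $R(n)$ are $\Theta(n)$, and $Q(n)=\Theta(\sqrt n)$.*
3. *If $\kappa(r)\le r/(2d)$ for a single $r$, then $H(n)\le(rd^*)^{O(1)}\log2n$ for every $n$.*

*The constants in $\Theta(\cdot)$ depend on the families. The exponent in part 3 is absolute.*

**Proof.** *Part 1.* Lemma 7 with $p=1$ gives $R(n)\le H(n)=O(\log n)$.

A finite set of targets determines only finitely many features. Since $\mathcal F$ is infinite, we can choose $n$ targets one at a time so that each increases the number of assignments taken on $X$. They take at least $n+1$ assignments, and we pick one example for each. By averaging, some DT of height at most $R(n)$ is correct on two thirds of these examples. Hence $2^{R(n)}\ge2(n+1)/3$.

*Part 2.* Suppose that one of the three inequalities fails at $n=r$. Then $d\,\kappa(r)<r$. Let $k=d+1$ and $c=\kappa(r)$. As $k>d$, every sufficiently large $m$ satisfies the conditions of Lemma 8. Fix such an $m$ and the corresponding $\delta$.

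Lemma 9 gives DTs $T_\Phi$ of height at most some $p$, where $m$ and $p$ do not depend on $S$. Let $G$ be the finite set of features tested by the $T_\Phi$ with $\Phi\in S^r$. In every $S$-coupling, one of these DTs separates $x$ and $y$ with probability at least $1/(2m)$, by Lemma 8. One of its fewer than $2^p$ features then separates them with probability at least $2^{-p}/(2m)$. So $\mathcal G$ splits $\mathcal F$, a contradiction.

It remains to bound $Q(n)$ from above. Kothari [15] identifies a string from a known set of at most $M$ strings of length $n$, where $n<M\le2^n$, with
$$O\left(\sqrt{\frac{n\log M}{1+\log(n/\log M)}}\right)$$
quantum queries. Any $n$ targets take at most $M=(n+1)^{d^*}$ assignments, so $Q(n)=O(\sqrt n)$.

*Part 3.* Use Lemma 8 with $k=2d$, $c=r/(2d)$ and $m=4r^2$. Then $(m+2)^d(r/m)^k\le(3/8)^d$ and $\delta=1/(4dm)$. Since $\kappa(r)\ge1$, we have $2d\le r$. So Lemma 9 gives DTs of height $p=(rd^*)^{O(1)}$. Apply Lemma 7 with $\sigma=1/(8r^2)$. ◀

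The threshold $n/d$ cannot be improved. Let $X=\mathbb N$, let $\mathcal F$ consist of the singletons, and let $\mathcal G$ consist of the sets with at most $d$ elements. The sets tested on the all-zero path must cover all $n$ singletons. Testing them in groups of $d$ and then using binary search gives
$$n/d\le H(n)\le\lceil n/d\rceil+\lceil\log_2d\rceil.$$
If $\mathcal G$ consists of the intervals instead, binary search gives $H(n)=O(\log n)$. So a gap of the order found in [1] already occurs in VC dimension two.

Some targets are split by no family of finite VC dimension. The following example uses an obstruction from [9]. Let $X$ be the plane over the algebraic closure of $\mathbb F_2$, and let $\mathcal F$ consist of its lines. Let $S$ be the set of nonvertical lines defined over a finite subfield $\mathbb F_u$.

If some such family split $\mathcal F$, then Lemma 7 would give a DT for $S$ with at most $L$ leaves, where $L$ does not depend on $u$. Some leaf contains a set $A\subseteq\mathbb F_u^2$ with $|A|\ge u^2/L$. For $u>L$, no line contains $A$, so every line that is constant on this leaf misses $A$. The number of points of $A$ on a uniform line of $S$ has mean $|A|/u$ and variance at most $|A|/u$. By Chebyshev's inequality, the fraction of lines that miss $A$ is at most $L/u$. For large $u$ this is less than $\sigma/2$, a contradiction.

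### 3.2 For Learning

We now read $X$ as a class of hypotheses and $\mathcal F$ as the set of data points, where $f(x)$ is the label that hypothesis $x$ gives to point $f$. We identify points that no hypothesis distinguishes and omit points on which all hypotheses agree. An infinite hypothesis class then gives an infinite $\mathcal F$.

The family $\mathcal G$ consists of the permitted queries. If $\mathcal G=\mathcal F$, these are membership queries at arbitrary points, and $d^*$ is the usual VC dimension of the hypothesis class. A larger $\mathcal G$ models additional queries, such as comparisons.

A *learner* faces an unknown $x\in X$ and an unknown distribution $P$ on $\mathcal F$. It receives unlabelled samples from $P$ and random bits. Their numbers are finite, depend only on $\varepsilon$, and are not charged. It then makes adaptive queries from $\mathcal G$, answered without noise, and outputs a labelling of $\mathcal F$. With probability at least $2/3$, this labelling must have error at most $\varepsilon$ under $P$.

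Let $\Lambda(\varepsilon)$ be the least number of queries that suffices for all $x$ and $P$. To avoid questions of measurability we take $P$ to have countable support. The upper bound below only calls a passive learner, so it also holds for general $P$ under the usual measurability assumptions.

► **Lemma 11.** *There is an absolute constant $a$ such that, for $0<\varepsilon<1$,*
$$R(\lceil1/\varepsilon\rceil-1)\le\Lambda(\varepsilon)\le H(\lceil ad^*/\varepsilon\rceil).$$

**Proof.** Let $P$ be uniform on a set $S$ of fewer than $1/\varepsilon$ targets. A labelling with error at most $\varepsilon$ is correct on all of $S$. There are finitely many choices for the samples and the random bits, and each choice turns the learner into a DT. So the learner is a randomized DT that evaluates $S$.

For the upper bound, a class of VC dimension at most $d^*$ can be learned with error $\varepsilon$ and success probability $2/3$ from $O(d^*/\varepsilon)$ labelled samples [11]. Draw that many unlabelled samples, evaluate them with a DT, and run this learner. ◀

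► **Theorem 12.** *Let $\mathcal G$ have finite VC dimension, and let $\mathcal F\subseteq\mathcal G$ be an infinite family of targets. Then, as $\varepsilon\to0$,*
$$\Lambda(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{if $\mathcal G$ splits $\mathcal F$,}\\ \Theta(1/\varepsilon)&\text{otherwise.}\end{cases}$$
*In particular, these are the only two minimax rates, in the model above, for learning an infinite class of finite VC dimension with membership queries.*

**Proof.** By Theorem 10, both bounds of Lemma 11 have order $\log(1/\varepsilon)$ in the first case and $1/\varepsilon$ in the second. The last claim is the case $\mathcal G=\mathcal F$. ◀

## References

1. *Approximation.* Manuscript on minimal support sets and the size and height of decision trees.
2. S. Aaronson, S. Ben-David. Sculpting quantum speedups. CCC 2016.
3. P. Assouad. Densité et dimension. Ann. Inst. Fourier, 1983.
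4. C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
5. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
6. M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. Fortschr. Phys., 1998.
7. A. Chernikov, D. Galvin, S. Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. arXiv:1612.00908.
8. A. Chernikov, P. Simon. Externally definable sets and dependent pairs II. Trans. AMS, 2015.
9. A. Chernikov, S. Starchenko. Regularity lemma for distal structures. arXiv:1507.01482.
10. S. Dasgupta. Coarse sample complexity bounds for active learning. NIPS 2005.
11. S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
12. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
13. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.
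14. J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. Discrete Comput. Geom., 1992.
15. R. Kothari. An optimal quantum algorithm for the oracle identification problem. STACS 2014.
16. J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. Discrete Comput. Geom., 2004.
17. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. J. ACM, 2016.
18. M. Moshkov. Time and space complexity of deterministic and nondeterministic decision trees. arXiv:2201.01013.
19. S. Ordyniak, S. Szeider. Parameterized complexity of small decision tree learning. AAAI 2021.
20. N. Sauer. On the density of families of sets. J. Combin. Theory Ser. A, 1972.
21. R. Servedio, S. Gortler. Equivalences and separations between quantum and classical learnability. SIAM J. Comput., 2004.
22. G. Wang, S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241.
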